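# One Sparse Vector Suffices: A Short Proof of Robust Recovery by Multi-Penalty Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the error bound of Fornasier, Maly and Naumova for the recovery of a low-rank matrix with sparse right singular vectors by multi-penalty regularization. Earlier arguments establish that the components of a minimizer are approximately sparse before they apply a restricted isometry property. We show that this step can be omitted: one sparse vector of the unknown matrix, and the fact that a nonempty open subset of a vector space contains a basis, take its place. The theorem follows with a smaller constant and with no hypothesis on the size of the minimizer's components.

## 1 Introduction

Error bounds in compressed sensing are usually obtained in two steps. One shows that the reconstruction fits the data, and then that it has the same structure as the signal, so that the measurement map is nearly isometric on their difference. For penalized methods the second step is the delicate one, because a penalty encourages structure without enforcing it.

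This paper concerns the reconstruction of a matrix $X\in\mathbb R^{n_1\times n_2}$ of rank $R$, with $s$-sparse right singular vectors, from
$$y=\mathcal A(X)+\eta, \tag{1}$$
where $\mathcal A\colon\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is linear and $\eta\neq0$ is noise. The main result of [Fornasier et al. (2017), Theorem 3.3] says that, under a Restricted Isometry Property (RIP), a global minimizer of a multi-penalty functional recovers $X$ up to an error of order $s^{1/6}\|\eta\|_2$, provided that none of its right components is too small.

**Related work** An RIP for matrices that are both sparse and of low rank was used in [Lee et al. (2013)]. The version in [Fornasier et al. (2017)] allows non-orthogonal components that are only approximately sparse, in the sense of [Plan and Vershynin (2013)]. That paper defers its proofs to a longer one, published with an additive RIP as [Fornasier et al. (2021)]. The analysis there follows the two steps above. Proposition 3.1 bounds the misfit with the help of an auxiliary lemma, and Lemma 3.3 proves that sufficiently large right components of a minimizer are approximately sparse. The latter is the source of the size hypothesis, and of a sparsity level in the RIP that depends on the regularization parameter. [Maly (2021)] removes the size hypothesis by changing the functional and the matrix class. His proof again passes through a regularity lemma for minimizers (Lemma 2.2 there).

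**Contribution** We prove the theorem for the original functional without the second step. The proof uses minimality once, and it needs only the rank and the misfit of the minimizer. The misfit is bounded by testing the functional at a rescaled decomposition of $X$. This idea is taken from [Fornasier et al. (2021), Proposition 3.1], although an explicit scaling saves us the auxiliary lemma. The new ingredient is Lemma 3.2 below. Its closest precursor is [Maly (2021), Remark 2.9], which observes that a scale-invariant injectivity bound for sums of approximately sparse rank-one matrices extends to all rank-one matrices. The phenomenon appears there as an obstruction, whereas we use it to prove recovery.

Section 2 fixes the setting, and Section 3 contains the theorem with its complete proof. Section 4, which the proof does not need, treats a degenerate choice of constants and the additive RIP.

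## 2 Functional

Write the singular value decomposition of $X$ as
$$X=\sum_{r=1}^R u^r(v^r)^T,\qquad \|u^r\|_2=1,\quad \|v^r\|_2=\sigma_r>0,$$
and put $\|X\|_{2/3}^{2/3}=\sum_r\sigma_r^{2/3}$. Throughout, each $v^r$ is $s$-sparse, that is, it has at most $s$ nonzero entries. By the Cauchy–Schwarz inequality, a nonzero $s$-sparse vector $v$ satisfies
$$\|v\|_1\le\sqrt s\,\|v\|_2, \tag{2}$$
with equality only if it has exactly $s$ nonzero entries, all of the same modulus.

For $\alpha,\beta>0$, $p^r\in\mathbb R^{n_1}$ and $q^r\in\mathbb R^{n_2}$, the multi-penalty functional is
$$J^R_{\alpha,\beta}(p^1,\dots,p^R,q^1,\dots,q^R)=\Big\|y-\mathcal A\Big(\sum_{r=1}^R p^r(q^r)^T\Big)\Big\|_2^2+\alpha\sum_{r=1}^R\|p^r\|_2^2+\beta\sum_{r=1}^R\|q^r\|_1 .$$
It is continuous and coercive, so it attains its minimum. We write $(u^1_{\alpha,\beta},\dots,v^R_{\alpha,\beta})$ for an arbitrary global minimizer and set $X_{\alpha,\beta}=\sum_r u^r_{\alpha,\beta}(v^r_{\alpha,\beta})^T$.

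## 3 Main Results

A vector $w$ is *approximately $S$-sparse* if $\|w\|_1\le\sqrt S\,\|w\|_2$. Every vector of $\mathbb R^{n_1}$ is approximately $n_1$-sparse, so the matrix class that occurs in the theorem is
$$K^k_{n_1,S}=\Big\{\sum_{j=1}^k a^j(w^j)^T:\ a^j\in\mathbb R^{n_1},\ w^j\in\mathbb R^{n_2},\ \|w^j\|_1\le\sqrt S\,\|w^j\|_2\Big\}.$$

**Definition 3.1 (RIP, [Fornasier et al. (2017)])** *The map $\mathcal A$ has the rank-$k$ approximately $(n_1,S)$-sparse RIP with constant $\gamma\in(0,1)$ if every $Z\in K^k_{n_1,S}$ satisfies*
$$(1-\gamma)\|Z\|_F\le\|\mathcal A(Z)\|_2\le(1+\gamma)\|Z\|_F. \tag{3}$$

The definition constrains all $k$ right components, but it is enough to have a single sparse one.

**Lemma 3.2 (One sparse vector suffices)** *Let $\mathcal A$ have this RIP, with $S\ge s$ and $S>1$. Then (3) holds for every $Z=\sum_{j=1}^k p^j(q^j)^T$ in which $q^1$ is nonzero and $s$-sparse.*

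*Proof.* Let $W=\operatorname{span}\{q^1,\dots,q^k\}$. If $\|q^1\|_1<\sqrt S\,\|q^1\|_2$, then $\{w\in W:\|w\|_1<\sqrt S\,\|w\|_2\}$ is a nonempty open subset of $W$, so it contains a basis of $W$. Expanding the rows of $Z$ in this basis, which has at most $k$ elements, shows that $Z\in K^k_{n_1,S}$.

Otherwise, by (2), $q^1$ has $s=S\ge2$ nonzero entries of equal modulus. Multiply one of them by $1+\varepsilon$, apply the first case, and let $\varepsilon\downarrow0$ in (3). ∎

**Theorem 3.3** *Let $y=\mathcal A(X)+\eta$ and $\alpha=\beta=\|\eta\|_2^2/\|X\|_{2/3}^{2/3}$. Suppose that $\mathcal A$ has the rank-$2R$ approximately $(n_1,S)$-sparse RIP with constant $\gamma$, where $S\ge s$ and $S>1$. Then every global minimizer of $J^R_{\alpha,\beta}$ satisfies*
$$\|X-X_{\alpha,\beta}\|_F\le\frac{\sqrt3\,s^{1/6}+1}{1-\gamma}\,\|\eta\|_2\le\frac{2s^{1/6}+2}{1-\gamma}\,\|\eta\|_2. \tag{4}$$

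*Proof.* Put $t_r=(\sqrt s\,\sigma_r)^{1/3}$. The pairs $(t_ru^r,v^r/t_r)$ represent $X$, and both $\|t_ru^r\|_2^2$ and $\|v^r/t_r\|_1$ are at most $t_r^2$, by (2). Hence
$$\|y-\mathcal A(X_{\alpha,\beta})\|_2^2\le\min J^R_{\alpha,\beta}\le\|\eta\|_2^2+2\alpha s^{1/3}\sum_{r=1}^R\sigma_r^{2/3}\le3s^{1/3}\|\eta\|_2^2. \tag{5}$$
The matrix $X-X_{\alpha,\beta}$ is a sum of $2R$ outer products, the first of which is $u^1(v^1)^T$. Lemma 3.2 and (5) therefore give
$$(1-\gamma)\|X-X_{\alpha,\beta}\|_F\le\|y-\eta-\mathcal A(X_{\alpha,\beta})\|_2\le(\sqrt3\,s^{1/6}+1)\|\eta\|_2. \qquad ∎$$

**Comparison with the original statement** Theorem 3.3 of [Fornasier et al. (2017)] asserts the weaker bound in (4), for the same $\alpha$ and $\beta$. It takes
$$S=\max\{s,(C/\beta)^2\},$$
with an unspecified constant $C=C(\|X\|_{2/3},\eta,s)$, and it assumes in addition that
$$\beta<1\qquad\text{and}\qquad\|v^r_{\alpha,\beta}\|_2\ge\|y\|_2/C\quad\text{for all } r. \tag{6}$$
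Our theorem yields this statement without using (6). For $s\ge2$ it does so for every $C>0$. For $s=1$ it does so for every $C>\beta$, which includes every $C\ge1$ when $\beta<1$. Example 4.1 shows that some restriction on $C$ is necessary for $s=1$.

## 4 Further Results

We first show that the condition $S>1$ cannot be dropped, even if (6) is assumed.

**Example 4.1 (The choice $s=1$, $C=\beta$ is not admissible)** Let $R=1$ and $n_2\ge3$, and define
$$Bz=(z_1+3z_2,\ z_1+3z_3,\ z_4,\dots,z_{n_2})^T.$$
The kernel of $B$ is spanned by $h=(3,-1,-1,0,\dots,0)^T$, so there is $c>0$ with $\|Bz\|_2\ge c\|z\|_2$ for all $2$-sparse $z$. For large $t$, take
$$\mathcal A(Z)=t^{-6}\operatorname{vec}(ZB^T),\qquad X=t^9e_1e_1^T,\qquad\|\eta\|_2=t^2.$$
Then $\alpha=\beta=t^{-2}$ and $\|y\|_2\simeq t^3$, where implied constants do not depend on $t$. Matrices in $K^2_{n_1,1}$ have $2$-sparse rows, so the RIP holds with $S=1$ and $1-\gamma=ct^{-6}$.

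Let $(p,q)$ be a global minimizer. Estimate (5), which does not use the RIP, gives $\|p\|_2\lesssim t^3$ and $\|\mathcal A(pq^T)\|_2\gtrsim t^3$. Hence $\|q\|_2\gtrsim t^6$, while $\|y\|_2/\beta\simeq t^5$, and (6) holds with $C=\beta$. Replacing $q$ by $q-q_1h/3$ preserves the misfit and lowers $\|q\|_1$ by at least $|q_1|/3$, so $q_1=0$. Thus $\|X-pq^T\|_F\ge t^9$, whereas the right-hand side of (4) equals $4t^8/c$.

**Remark 4.2** The RIP assumed in [Fornasier et al. (2017)] and in Theorem 3.3 is a strong condition. For $S>1$, the argument of Lemma 3.2 with $q^1=e_1$ and $p^1=0$ puts every matrix of rank less than $2R$ in $K^{2R}_{n_1,S}$. The RIP therefore forces $m\ge n_2$. This is the obstruction noticed in [Maly (2021), Remark 2.9]. In particular, the Gaussian sample bound in [Fornasier et al. (2017), Lemma 3.2], which we have not used, cannot hold for this class when $n_2$ is large.

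The later paper [Fornasier et al. (2021)] works with a weaker condition. Let $K^{k,\Gamma}_{n_1,S}$ be defined like $K^k_{n_1,S}$, with the additional constraint $\sum_j\|a^j\|_2^2\|w^j\|_2^2\le\Gamma^2$. The *additive RIP* with constant $\delta$ requires
$$\big|\,\|\mathcal A(Z)\|_2^2-\|Z\|_F^2\,\big|\le\delta\qquad\text{for all } Z\in K^{k,\Gamma}_{n_1,S}.$$
One sparse vector suffices here as well, once the change of basis is made explicit. Again no lower bound on the components is needed, and the sparsity level does not depend on the noise.

**Theorem 4.3** *Let $X,y,\alpha,\beta$ be as in Theorem 3.3. For a global minimizer, put $\Gamma_0=\big(\sum_r\|u^r_{\alpha,\beta}\|_2^2\|v^r_{\alpha,\beta}\|_2^2\big)^{1/2}$. Then $\Gamma_0\le2\sqrt s\,\|X\|_{2/3}$. If $\mathcal A$ has the additive RIP with constant $\delta$ on $K^{2R,\Gamma}_{n_1,4s}$ for some $\Gamma\ge\Gamma_0+4\|X\|_{2/3}$, then*
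$$\|X-X_{\alpha,\beta}\|_F\le(\sqrt3\,s^{1/6}+1)\|\eta\|_2+\sqrt\delta .$$

*Proof.* Write $(p^r,q^r)$ for the pairs of the minimizer, and let $a=\sum_r\|p^r\|_2^2$ and $b=\sum_r\|q^r\|_1$. By (5), $a+b\le3s^{1/3}\|X\|_{2/3}^{2/3}$. The arithmetic–geometric mean inequality for $a,b/2,b/2$ gives
$$\Gamma_0\le\sum_r\|p^r\|_2\|q^r\|_1\le\sqrt a\,b\le2\Big(\frac{a+b}{3}\Big)^{3/2}\le2\sqrt s\,\|X\|_{2/3}. \tag{7}$$

Let $e=v^1/\sigma_1$. Choose $\tau_r$ with $|\tau_r|=\|q^r\|_1/\sqrt s$ and $\tau_r\langle q^r,e\rangle\ge0$, and set $w^r=q^r+\tau_re$. Then $\|w^r\|_1\le2\sqrt s\,|\tau_r|\le2\sqrt s\,\|w^r\|_2$. Hence all $2R$ right components in
$$X-X_{\alpha,\beta}=\Big(\sigma_1u^1+\sum_{r=1}^R\tau_rp^r\Big)e^T+\sum_{r=2}^Ru^r(v^r)^T-\sum_{r=1}^Rp^r(w^r)^T$$
are approximately $4s$-sparse.

By (7), $L:=\sum_r|\tau_r|\|p^r\|_2\le2\|X\|_{2/3}$. The Frobenius norms of the $2R$ terms are at most $\sigma_1+L,\sigma_2,\dots,\sigma_R$ and $\|p^r\|_2\|q^r\|_2+|\tau_r|\|p^r\|_2$ for $r=1,\dots,R$. The Euclidean norm of this list is at most
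$$\|X\|_F+\Gamma_0+\sqrt2\,L\le\Gamma_0+(1+2\sqrt2)\|X\|_{2/3}\le\Gamma.$$
The additive RIP therefore gives $\|X-X_{\alpha,\beta}\|_F\le\|\mathcal A(X-X_{\alpha,\beta})\|_2+\sqrt\delta$, and (5) completes the proof. ∎
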